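# PROPORTIONAL CLUSTERING: THE PRICE IN TRANSPORT COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much accuracy is lost when $k$ representatives of a population must be chosen proportionally. For k-median and k-means the loss is unbounded, but these objectives let one center absorb any share of the population. We instead charge the cost of transporting an equal share to every center, which is the $p$-Wasserstein distance between the population and the selection. For this cost we determine the price of metric proportional justified representation (mPJR and mPJR+) up to absolute constants. If representation distances may be dilated by $\gamma\ge1$, the price in arbitrary metrics is $\Theta(\min\{k^{1/p},\,1+1/[\gamma-2]_+\})$. For the earth mover's distance it is therefore linear in $k$ up to dilation two and bounded beyond it. For the bottleneck distance, exact proportionality costs only a constant factor. In $D$-dimensional Euclidean space, the price of exact proportionality for the earth mover's distance is $\Theta_D(k^{1-1/D})$. The general upper bounds come from polynomial-time algorithms that make any given selection proportional by moving its centers.

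## 1 INTRODUCTION

Can a proportional sample also be an *accurate* one? Suppose that $k$ inputs are chosen for human evaluation, and a model's mean score on them is reported as its score on the whole dataset. If the score is a 1-Lipschitz function of the input, the worst possible error of this report is the earth mover's distance between the dataset and the sample. We would like that distance to be small. We may also want every large family of similar inputs to receive its share of the sample.

The second demand is formalized by mPJR and its strengthening mPJR+ (Aziz et al., 2024; Kellerhals & Peters, 2024; He et al., 2026). Anonymous (2027), who also motivate these conditions by evaluation sets, show that imposing them can increase the k-median or k-means optimum by an arbitrarily large factor. Their instance has four points at the origin, two distant points, and $k=3$. The cheapest clustering gives the four points one center, while proportionality gives them two.

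As a sample, however, that cheapest clustering is poor: two thirds of the data receive one third of the weight. If each center must serve exactly two points, the conflict in this instance disappears, and a proportional selection is optimal. The example thus compares proportionality with an objective that ignores proportions. This suggests a different question:

*What does proportionality cost when the objective already gives every center an equal share of the population?*

One might expect it to cost nothing. In approval voting, the analogous objective is that of Monroe (1995), whose optima satisfy proportional justified representation whenever $k$ divides the number of voters (Sánchez-Fernández et al., 2017). We show that metric spaces behave differently.

### 1.1 Our Results

Let $T_p$ denote the equal-share transport cost with exponent $p$. The *price* is the worst ratio between the cheapest proportional selection and the cheapest unconstrained one.

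**A threshold at dilation two.** Exact proportionality has price $\Theta(k^{1/p})$, and allowing groups to reach twice as far does not change this order. Any dilation $\gamma>2$ reduces the price to at most $3+4/(\gamma-2)$. Theorem 3.1 gives matching bounds for all $k$, $p$, and $\gamma$.

**Exact repair by short moves.** Every selection $X^0$ can be made to satisfy mPJR+ exactly by moving each center a distance $O(T_p(X^0))$. This takes polynomial time in any metric. In particular, the price for $T_\infty$, the balanced k-center objective, is a constant. By comparison, minimizing the number of replaced centers under mPJR is hard already in $\mathbb R^4$ (Anonymous, 2027).

**The exact exponent in every dimension.** For $T_1$, the price is at most 3 on the line, $\Theta(\sqrt k)$ in the plane, and $\Theta_D(k^{1-1/D})$ in $\mathbb R^D$ (Theorem 4.1).

Table 1: The price of proportionality. Upper bounds hold for weighted mPJR+. Lower bounds hold already for unweighted mPJR, using only groups entitled to one center.

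| Space | Cost | Dilation | Price |
|---|---|---|---|
| Any metric | $T_p$ | $1\le\gamma\le2$ | $\Theta(k^{1/p})$ |
| Any metric | $T_p$ | $\gamma>2$ | $\Theta(\min\{k^{1/p},1+1/(\gamma-2)\})$ |
| Any metric | $T_\infty$ | $\gamma=1$ | $\Theta(1)$ |
| $\mathbb R^D$ | $T_1$ | $\gamma=1$ | $\Theta_D(k^{1-1/D})$ |

### 1.2 Related Work

Unbounded prices for nearest-center objectives appear in Chen et al. (2019), Jerrett & Anshelevich (2025), and Anonymous (2027). One response is to compare only with the best fair solution, as Mahabadi & Vakilian (2020) do for individual fairness. The closest positive result against an unconstrained optimum is due to Jerrett & Anshelevich (2025). They obtain constant factors for the sum of distances from every agent to *all* centers, under conditions weaker than mPJR. That objective is minimized by gathering the centers near a median, so it does not measure resemblance to the population.

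Brustle et al. (2025) use the earth mover's distance to define representative panels, and study how large a random panel must be. Kalayci et al. (2024) give a different cost-based definition of representation, which compares each group's distance to its best share of the centers. We know of no earlier bound relating mPJR to the optimal transport cost. The standard construction, the Spatial Expanding Approval Rule (SEAR) of Aziz et al. (2024), gives none for $T_1$. With $k=1$, weights $1-\varepsilon$ at 0 and $\varepsilon$ at 2, and candidates $\{0,1\}$, it pays 1 where $2\varepsilon$ is possible.

Our algorithms build on the expanding balls of SEAR. Passing surplus weight between neighboring centers is an idea from capacitated k-center (Khuller & Sussmann, 2000). The growth of regions in Appendix C resembles the moat growing of Goemans & Williamson (1995). The covering estimate there is the one behind the classical bound on tours through points in a cube (Few, 1955).

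## 2 PRELIMINARIES

An instance has a finite set $N$ of agents with positive weights $w_i$, a finite set $M$ of candidates, and an integer $1\le k\le|M|$. Agents and candidates lie in a metric space with distance $d$, and agents may share a location. A *selection* is a $k$-element subset of $M$. We scale weights so that $w(N)=k$, making the quota equal to one. Write $B(c,r)$ for a closed ball, $A_r(S)$ for the candidates within distance $r$ of some member of $S$, and $[a]_+=\max\{a,0\}$.

**Definition 2.1.** A set $X\subseteq M$ is *$\gamma$-proportional* if, for every $c\in M\setminus X$, every $r\ge0$, and every group of agents $S\subseteq B(c,r)$,
$$|X\cap A_{\gamma r}(S)|\ge\lfloor w(S)\rfloor .$$

For selections this is $\gamma$-mPJR+, and $\gamma=1$ gives mPJR+. We also apply the definition to populations of other total weights. It suffices to check radii that are agent–candidate distances. The weaker condition mPJR demands $\ell\le w(S)$ centers only when $\ell$ candidates are within distance $r$ of all of $S$. At $\ell=1$ the two conditions agree.

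A *portion* is a nonnegative weighting $\mu$ of the agents, with total weight $|\mu|$. A *unit* is a portion of weight one. A *plan* for a selection $X$ divides $w$ into units $\pi_x$, one for each $x\in X$.

**Definition 2.2.** For $1\le p<\infty$, the *transport cost* of $X$ is
$$T_p(X)=\min_\pi\Big(\sum_{x\in X}\sum_{i\in N}\pi_x(i)\,d(i,x)^p\Big)^{1/p}.$$
For $p=\infty$, it is the least possible value of the longest distance used by a plan. The price $P_p(k,\gamma)$ is the least $P$ such that every instance with $k$ centers has a $\gamma$-proportional selection of cost at most $P\min_XT_p(X)$.

Splitting an agent into colocated agents affects neither definition. Given a plan for a selection $X^0$, we therefore assume that each agent $i$ is sent to a single center $o(i)$, its *origin*. We write $d_i=d(i,o(i))$. For any bijection $\sigma:X^0\to X$, Minkowski's inequality gives
$$T_p(X)\le T_p(X^0)+\big\|(d(x,\sigma(x)))_{x\in X^0}\big\|_p. \tag{2.1}$$

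We certify proportionality one radius at a time, by assigning portions called *loads* to centers. A load may exceed one unit, provided little of it lies in the ball under consideration.

**Lemma 2.3.** *Fix $B=B(c,r)$. Suppose $w=u+\sum_{z\in F}\mu_z$, where $F\subseteq X$, $u$ is a portion, and each load $\mu_z$ lies in $B(z,\gamma r)$. If*
$$u(B)+\sum_{z\in F}[\mu_z(B)-1]_+<1, \tag{2.2}$$
*then $|X\cap A_{\gamma r}(S)|\ge\lfloor w(S)\rfloor$ for every $S\subseteq B$.*

*Proof.* Every $z$ with $\mu_z(S)>0$ belongs to $A_{\gamma r}(S)$. If there are $j$ such centers, (2.2) gives $w(S)<j+1$. □

## 3 THE PRICE IN ARBITRARY METRICS

We use the conventions $1/0=\infty$ and $k^{1/\infty}=1$.

**Theorem 3.1.** *For all $k\ge1$, $p\in[1,\infty]$, and $\gamma\ge1$,*
$$\frac{\beta}{36}\le P_p(k,\gamma)\le107\beta,\qquad\text{where }\beta=\min\Big\{k^{1/p},\,1+\frac1{[\gamma-2]_+}\Big\}.$$

We first give the lower bound, and then one repair algorithm for each term of the minimum.

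### 3.1 One forced center can displace half of the others

The price is at least one, which proves the lower bound if $k\le2$ or $\gamma\ge3$. Otherwise, fix $\delta$ with $[\gamma-2]_+<\delta<1$, and put $\varepsilon=1/\lceil k/2\rceil$. Take the shortest-path metric of the following graph.

- There are $k$ *heavy* agents of weight $1-\varepsilon$. Each heavy agent $h$ is joined to its own candidate $x_h$ by an edge of length $\delta$.
- There are $\lfloor k/2\rfloor$ *light* agents of weight $\varepsilon$. For each heavy $h$ and light $v$, a candidate $c_{hv}$ is joined to both by edges of length 1.
- One agent of weight 1 lies at a candidate $z$, joined to every heavy agent by an edge of length 3.

The total weight is $k$. All weights are multiples of $\varepsilon$, so the instance can be made unweighted.

Consider the selection of all $x_h$. To complete every heavy agent to a unit, move the light agents, of total weight at most one, a distance 2, and move the agent at $z$ a distance 3. Then move everything a further $\delta$. Hence $\min T_p\le5+\delta k^{1/p}$.

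Now let $X$ be $\gamma$-proportional. The requirement at radius zero forces $z\in X$. Only $k-1$ centers remain, so for some heavy agent $h$, neither $x_h$ nor any $c_{hv}$ is selected. For each light $v$, the group $\{h,v\}$ has weight one and lies in $B(c_{hv},1)$. No selected center is within distance $\gamma<3$ of $h$. Since $2+\delta>\gamma$, the only candidates within distance $\gamma$ of $v$ have the form $c_{h'v}$. Thus $X$ contains one such candidate for every $v$.

These $\lfloor k/2\rfloor\ge k/3$ centers are at distance at least 1 from every agent. Consequently,
$$P_p(k,\gamma)\ge\frac{(k/3)^{1/p}}{5+\delta k^{1/p}}\ge\frac1{18}\min\{k^{1/p},1/\delta\}.$$
Letting $\delta$ decrease to $[\gamma-2]_+<1$ gives the bound $\beta/36$.

### 3.2 Exact proportionality by short moves

In that example many centers move, but none needs to move far. This holds in general. For use in Section 4, we allow some weight without an origin and also bound the total movement. Let $\kappa(s)$ be the least number of sets of diameter at most $s$ that partition $X^0$.

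**Theorem 3.2.** *Let $X^0$ be a set of $k$ candidates. Suppose the population is $\xi+\sum_{x\in X^0}\pi_x$, where each $\pi_x$ is a unit in $B(x,R)$ and $|\xi|=\eta<1$. In polynomial time, one can find a 1-proportional set $X$ and a bijection $\sigma:X^0\to X$ with $d(x,\sigma(x))\le106R$ for every $x$. Moreover, with $\Phi=\sum_{x,i}\pi_x(i)d(i,x)$, some such pair satisfies*
$$\sum_{x\in X^0}d(x,\sigma(x))\le\frac1{1-\eta}\Big(4\Phi+214\int_0^R\kappa(s)\,ds\Big). \tag{3.1}$$

The difficulty is that a repair at one radius can create a violation at a slightly larger radius, and this can repeat. We stop the process in three stages.

1. Expanding balls up to radius $4R$ provides nearby centers, called *hubs*, that hold the unspent weight.
2. From then on, a hub contributes to a violation of (2.2) only if more than a unit of its load lies in the ball. Each new center could therefore be paid for by a single hub.
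3. Flow rounding decides which hub pays. The remainders pass along a path of hubs whose step length does not depend on the radii used in the second stage.

Appendix A gives the proof.

To apply the theorem, take any selection $X^0$ with an optimal plan, and put $R=T_p(X^0)$. The agents with $d_i>R$ have total weight less than one. Let them form $\xi$, and for each add a phantom agent of equal weight at its origin. A set that is proportional for the enlarged population is proportional for the original one. By (2.1),
$$T_p(X)\le(1+106k^{1/p})\,T_p(X^0).$$
This proves the first upper bound in Theorem 3.1.

### 3.3 A bounded price beyond dilation two

**Theorem 3.3.** *Given a selection $X^0$, an exponent $p\in[1,\infty]$, and $\gamma>2$, one can find in polynomial time a $\gamma$-mPJR+ selection $X$ with*
$$T_p(X)\le\Big(3+\frac4{\gamma-2}\Big)T_p(X^0).$$

A group of radius $r$ has diameter at most $2r$. A center within distance $(\gamma-2)r$ of one member is therefore within distance $\gamma r$ of all members, and need not move. If the group's center is farther away, the existing transport cost pays for moving it a distance $O(r)$. The remaining obstacle is that several groups may want the same candidate. Lemma 2.3 lets them share it until some unselected ball contains a whole unit of their weight. Appendix B gives the proof, which completes Theorem 3.1.

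## 4 THE PRICE IN EUCLIDEAN SPACE

The lower bound above uses a complete bipartite graph. In fixed dimension, one forced center can still displace many others, but the displacement must spread through space.

**Theorem 4.1.** *For every fixed $D\ge1$, the price of mPJR and the price of mPJR+ for $T_1$ over instances in $\mathbb R^D$ are both $\Theta_D(k^{1-1/D})$. For $D=1$, they are at most 3.*

*Proof for the line.* For $0<t\le k$, let $\theta(t)$ be the least $a$ with $w((-\infty,a])\ge t$. Transport to sorted points $y_1,\dots,y_k$ costs $\sum_j\int_{j-1}^j|\theta(t)-y_j|\,dt$. Over all real points, this is minimized by the medians $m_j=\theta(j-\frac12)$.

Match the medians to distinct candidates $x_j$ with minimum total distance, and let $X=\{x_1,\dots,x_k\}$. Matching them to an optimal selection $X^0$ costs at most $2T_1(X^0)$ by the triangle inequality. Hence $T_1(X)\le3T_1(X^0)$.

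Let $S\subseteq B(c,r)$ with $c\notin X$, and let $[a,b]$ be its convex hull. This interval contains $m_j$ for at least $\lfloor w(S)\rfloor$ indices $j$. For each of them, optimality of the matching gives $|x_j-m_j|\le|c-m_j|\le r$. The radius-$r$ intervals around the members of $S$ all contain $c$, so their union is $[a-r,b+r]$. This union contains each such $x_j$. □

For the upper bound with $D\ge2$, we divide the instance into regions of total diameter $O(T_1(X^0))$ and apply Theorem 3.2 in each, at its own scale. The regions are separated so that, for any ball, at most one nearby region is repaired at a comparable or larger scale. Apart from terms of total size $O(T_1(X^0))$, a region of diameter $L$ contributes $O_D(Lk^{1-1/D})$ to (3.1). Appendix C gives the details.

For the lower bound, we arrange heavy and light agents in layers of a grid of side $L$. The unconstrained cost is $O_D(L)$. One forced center leaves a vacancy in the bottom layer. Proportionality then displaces $\Omega_D(t^{D-1})$ centers in layer $t$, and $\Omega_D(L^D)$ in total. Appendix D gives the construction.

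## 5 CONCLUSION

Measured by transport cost, proportionality has a finite price, and its order is determined by the exponent, the dilation, and the dimension. It costs a constant factor for the longest distance, but can cost a factor of order $k$ for the average distance unless groups may reach more than twice as far. We have not optimized the absolute constants. The Euclidean price for $1<p<\infty$, and for dilations $1<\gamma\le2$, remains open.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been independently reviewed or formally verified.

## A PROOF OF THEOREM 3.2

Call the weight in $\xi$ *extra*. All other weight has an origin in $X^0$. We raise a radius $r$ from 0 to $105R$, stopping at $0$, $R$, $4R$, and the agent–candidate distances. We maintain a growing set $F$, loads $\mu_z$ in $B(z,r)$ of weight at least one, and an unspent portion $u$. The total weight is less than $k+1$, so $|F|\le k$ throughout.

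### A.1 Radii up to $4R$

In this stage every load is a unit. Weight in $\mu_z$ is *native* if its origin is $z$, and *foreign* otherwise. There are two operations.

- **Purchase.** If $c\notin F$ and $u(B(c,r))\ge1$, add $c$ to $F$ and give it an unspent unit from this ball. Record $r_c=r$.
- **Reseating.** Choose the units $\mu_z$ in $B(z,r)$ anew to maximize the total native weight, without increasing any agent's foreign contribution to any load. This is a minimum-cost flow problem.

At each radius, reseat, and then alternate purchases and reseatings until no purchase is possible. Let $F_r$ be the resulting set. Inequality (2.2) holds for all $c\notin F_r$.

Also, if $x\in F_r\cap X^0$, no unspent weight of origin $x$ lies in $B(x,r)$. Otherwise $\mu_x$ would contain foreign weight, which this unspent weight could replace. Both properties persist between consecutive stopping radii.

We claim that, for $0\le r\le4R$,
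$$k-|F_r|\le\kappa(r/2)+w(\{i:d_i>r/2\}). \tag{A.1}$$
At least $k-|F_r|$ weight with an origin is unspent. Any of it with $d_i\le r/2$ has its origin outside $F_r$. Consider such weight whose origins lie in one set of diameter at most $r/2$. It lies within distance $r$ of any one of these origins, so it totals less than one. This proves (A.1).

The integral of $k-|F_r|$ over $[0,4R]$ is at least the sum of the purchase radii. Integrating (A.1), and also evaluating it at $4R$, gives
$$\sum_{z\in F_{4R}}r_z\le2\Phi+4\int_0^R\kappa(s)\,ds,\qquad k-|F_{4R}|\le\kappa(R). \tag{A.2}$$

### A.2 Hubs and classes

Every $x\in X^0$ is within distance $2R$ of $F_R$. Indeed, either $x\in F_R$, or some of $\pi_x$ was in a load when radius $R$ was completed.

Partition $X^0$ into $\kappa(R)$ sets of diameter at most $R$. For each, choose a center of $F_R$ within distance $2R$ of one member. These centers are the *hubs*. Every $x\in X^0$ has a hub within distance $3R$. The minimality of the partition is needed only for (3.1); the polynomial-time algorithm uses singletons.

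After completing radius $4R$, add all unspent weight that has an origin to the loads of hubs within distance $4R$. Now $u$ consists only of extra weight.

Join two points of $X^0$ if their distance is at most $10R$, and call the connected components *classes*. Each load contains weight with an origin, because $\eta<1$. These origins lie within distance $5R$ of its center, so they belong to one class. Assign the load and its center to that class. The loads of a class $\Gamma$ then have total weight $|\Gamma|+\eta_\Gamma$, where $\eta_\Gamma$ is their extra weight.

A hub within distance $3R$ of $x\in\Gamma$ belongs to $\Gamma$, since the origins in its load are within distance $8R$ of $x$. Conversely, each hub of $\Gamma$ is within distance $5R$ of a point of $\Gamma$. It follows that the hubs of $\Gamma$ are connected by steps of length at most $16R$.

The vertices of a finite connected graph can be ordered so that consecutive vertices are at graph distance at most three (Sekanina, 1960). Order the hubs of each class as $z_1,\dots,z_s$ in this way, so that
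$$d(z_j,z_{j+1})\le48R.$$

### A.3 Radii between $4R$ and $105R$

At each radius, while some $c\notin F$ violates (2.2) with $B=B(c,r)$, add $c$ to $F$ and give it a unit in $B$ as follows.

- **Simple purchase.** If some hub $z$ has $\mu_z(B)>1$ and $|\mu_z|\ge2$, take the whole unit from $\mu_z$.
- **Mixed purchase.** Otherwise, take an amount $b_{zc}\le[\mu_z(B)-1]_+$ from each hub $z$, and take the remainder from $u$.

Only hubs have loads exceeding one, so the violation of (2.2) makes a mixed purchase possible. Every hub retains weight at least one. When a radius is completed, (2.2) again holds for all $c\notin F$.

At the end, let $\nu_z$ be the load of hub $z$ together with everything it contributed to mixed purchases. Write $|\nu_z|=1+a_z$, so that $\sum_cb_{zc}\le a_z$. A hub has load less than two at its first mixed contribution, and pays for no simple purchase afterwards. Thus $\nu_z$ is its load at that moment, and
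$$b_{zc}>0\quad\Longrightarrow\quad a_z<1\ \text{ and }\ \nu_z(B(c,105R))>1. \tag{A.3}$$
The loads of the nonhub centers in $F_{4R}$ and of the simple purchases are units. Hence $\sum_{z}a_z$, taken over the hubs of $\Gamma$, has fractional part $\eta_\Gamma$.

### A.4 Forming exactly $k$ units

Build a network with a source, a sink, a vertex for each mixed purchase $c$, and two vertices $z^-,z^+$ for each hub. Within each class, interpret $z_{s+1}^+$ as the sink. The following values form a flow.

| Arc | Flow |
|---|---|
| source $\to c$ | $1$ |
| $c\to z^-$ | $b_{zc}$ |
| $c\to$ sink | $1-\sum_zb_{zc}$ |
| $z^-\to z^+$ | $\sum_cb_{zc}$ |
| source $\to z^+$ | $a_z-\sum_cb_{zc}$ |
| $z_j^+\to z_{j+1}^+$ | $a_{z_1}+\dots+a_{z_j}$ |

By flow integrality, this is a convex combination of integral flows that round every arc up or down. The fractional parts on arcs entering the sink represent disjoint amounts of extra weight, so they sum to at most $\eta<1$. One of the integral flows therefore rounds all these arcs down.

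In that flow, each mixed purchase $c$ is assigned to a hub $z$ with $b_{zc}>0$. By (A.3), no hub receives two purchases. Let $n_j$ be the integral flow entering $z_j^+$ from the source and from $z_j^-$. Define
$$f_j=\sum_{i\le j}(a_{z_i}-n_i).$$
Then $f_0=0$, $|f_j|<1$, and $f_s=\eta_\Gamma$.

Start with $\nu_{z_j}$ at each hub. For $j<s$, transfer weight $|f_j|$ between $z_j$ and $z_{j+1}$, toward $z_{j+1}$ if $f_j>0$ and toward $z_j$ otherwise. Discard weight $f_s$ from $z_s$. Since $f_j-f_{j-1}=a_{z_j}-n_j$, the weight leaving $z_j$ is
$$[f_j]_++[-f_{j-1}]_+\le[1+a_{z_j}-n_j]_+ .$$
It can therefore be taken entirely from $\nu_{z_j}$, so no weight is transferred twice. If $z_j$ was assigned a purchase $c$, then $n_j\ge1$ and at most $a_{z_j}$ leaves. By (A.3), we can keep in place a unit of $\nu_{z_j}$ lying in $B(c,105R)$.

Hub $z_j$ now holds exactly $1+n_j$ weight. Give the reserved unit, if any, to its purchase. Divide the rest into units, give one to $z_j$, and leave the others without centers. Nonhub centers of $F_{4R}$ and simple purchases keep their units.

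We obtain $|\Gamma|$ units from each class, and $k$ in total. Each has diameter at most $2(48R+4R)=104R$. Each center of $F$ has its own unit within distance $105R$, and the weight outside all units is $\eta$.

### A.5 Completing the selection

Let $m(U,x)$ be the weight of origin $x$ in unit $U$. This is a fractional matching of size at least $k-\eta$ between the units and $X^0$. Write it as a convex combination of matchings. The perfect matchings have total coefficient at least $1-\eta$.

Give $(U,x)$ cost $d(z_U,x)$ if $U$ has a center $z_U$, and cost zero otherwise. Choose a cheapest perfect matching $U\mapsto x_U$ in the support of $m$. Its cost is at most $1/(1-\eta)$ times that of $m$. The point $x_U$ is within distance $R$ of some agent in $U$, and hence within distance $105R$ of all of $U$.

While some unit $U$ has no center, give it $x_U$, taking this candidate from another unit if necessary. A unit holding its own matched candidate never loses it, so this process terminates. Every candidate in use stays in use. We obtain a set $X\supseteq F$ of $k$ centers.

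Let $\sigma(x_U)$ be the final center of $U$. Then $d(x_U,\sigma(x_U))\le106R$. At radii below $105R$, the loads recorded in Sections A.1 and A.3 satisfy (2.2) for every $c\notin X$. At all other radii, the final units satisfy it because $\eta<1$. By Lemma 2.3, $X$ is 1-proportional.

It remains to prove (3.1). The total movement is at most the cost of the chosen matching. By the triangle inequality, the cost of $m$ is at most
$$\Phi+\sum_{U\text{ with a center}}\ \sum_iU(i)\,d(i,z_U).$$
For a nonhub center $z\in F_{4R}$, the foreign weight was present at its purchase and lies within distance $r_z$. These centers therefore contribute at most $\Phi+\sum_zr_z$ to the double sum. By (A.2), there are at most $2\kappa(R)$ other units, each contributing at most $105R$. Using (A.2) and $R\kappa(R)\le\int_0^R\kappa(s)\,ds$ gives (3.1). □

## B PROOF OF THEOREM 3.3

### B.1 Groups and their centers

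Divide the population into units $g_1,\dots,g_k$ greedily. In round $t$, choose the smallest radius $r_t$ for which some candidate $c_t$ has at least one remaining weight in $B(c_t,r_t)$. Remove a unit $g_t$ from this ball. A candidate may be chosen repeatedly. Thus, for every $c\in M$ and $r\ge0$,
$$\sum_{t:\,r_t>r}g_t(B(c,r))<1. \tag{B.1}$$

Fix an optimal plan for $X^0$. The matrix whose $(t,x)$ entry is the weight of origin $x$ in $g_t$ is doubly stochastic, and hence a convex combination of permutation matrices. So there is a bijection $t\mapsto x_t$ onto $X^0$ such that
$$\|(\delta_t)_t\|_p\le T_p(X^0), \tag{B.2}$$
where $\delta_t$ is the distance from $x_t$ to the nearest agent in $g_t$.

Put $\tau_t=\max\{r_t,\delta_t/(\gamma-2)\}$. Since $d(c_t,x_t)\le r_t+\delta_t$,
$$B(c_t,r)\subseteq B(x_t,\gamma r)\qquad\text{whenever }r\ge\tau_t. \tag{B.3}$$
Let $H=\{c_t:\tau_t>r_t\}$.

### B.2 The sweep

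Create one *seat* for each $t$. Once opened, a seat either holds a candidate or waits. Let $F$ be the set of held candidates. Initially no seat is open and all loads are zero.

Seat $t$ *goes home with a unit $g$* by taking $x_t$ permanently and adding $g$ to $\mu_{x_t}$. If another seat $s$ was holding $x_t$, it now waits. In that case, if $x_t\notin H$, the old load of $x_t$ is first returned to $\mu_{c_s}$.

Raise $r$ through all agent–candidate distances and all values $\tau_t$. At each radius, apply the following rules until none applies.

1. Open a seat $t$ with $r_t=r$. If $\tau_t=r_t$, it goes home with $g_t$. Otherwise, add $g_t$ to $\mu_{c_t}$; the seat takes $c_t$ if it is free, and waits if it is not.
2. If $t$ waits and $\tau_t\le r$, remove from $\mu_{c_t}$ a unit lying in $B(c_t,r)$. The seat goes home with this unit.
3. If $t$ waits, $\tau_t>r$, and some $c\notin F\cup H$ has $\mu_{c_t}(B(c,r))\ge1$, the seat takes $c$. Transfer a unit in this ball from $\mu_{c_t}$ to $\mu_c$.

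The set $F$ only grows, and a waiting seat $t$ always has $c_t\in F\cap H$. A candidate $z\in H$ can be held only by a seat with $c_t=z$ or by the seat whose home is $z$. Each rule therefore preserves the identity
$$|\mu_z|=1+|\{t:t\text{ waits and }c_t=z\}|\qquad(z\in F).$$

Weight returned to $z\in H$ was previously taken from $\mu_z$. Hence $\mu_z$ consists of weight from opened groups with $c_t=z$, together with at most one unit brought by the seat whose home is $z$. The former lies in $B(z,r)$. When a seat waits at $z$, we have $|\mu_z|\ge2$, so Rule 2 can be carried out. By (B.3) and Rule 3, every load $\mu_z$ lies in $B(z,\gamma r)$.

Each seat opens once and goes home at most once. Thus seats are displaced at most $k$ times, and Rule 3 is used at most $2k$ times. At the end no seat waits, so $X=F$ is a selection containing $H$.

### B.3 Proportionality and cost

Fix $c\notin X$ and an agent–candidate distance $r$, and consider the state after radius $r$. If $|\mu_z|>1$, a seat waits at $z$. Since neither Rule 2 nor Rule 3 applies, $\mu_z(B(c,r))<1$. Every term of the sum in (2.2) is therefore zero. Taking $u$ to be the unopened groups, (B.1) and Lemma 2.3 show that $X$ is $\gamma$-proportional.

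A seat that ends at home has not moved. Any other seat $t$ took its final candidate $c$ at a radius $r$ with $r_t\le r<\delta_t/(\gamma-2)$. Either $c=c_t$, or the balls $B(c,r)$ and $B(c_t,\gamma r)$ intersect. In both cases,
$$d(x_t,c)\le\delta_t+r_t+(\gamma+1)r\le\frac{2\gamma}{\gamma-2}\,\delta_t.$$
Equations (2.1) and (B.2) now give the factor $1+2\gamma/(\gamma-2)=3+4/(\gamma-2)$. □

## C THE EUCLIDEAN UPPER BOUND

Let $D\ge2$. Fix a selection $X^0$ and an optimal plan, with cost $\Phi=\sum_iw_id_i$. Put $\Lambda=530$.

### C.1 Regions

Consider balls $B(c,r)$ with $c\in M$ and $r$ an agent–candidate distance. Call such a ball *dense* if its agents with $d_i>r/2$ have weight at least one. Choose disjoint dense balls greedily, in order of decreasing radius. Their radii sum to at most $2\Phi$, and every dense ball meets a chosen ball of at least the same radius.

The initial *regions* are the chosen balls, together with a singleton for every remaining location of an agent or a center of $X^0$. Each agent and each center of $X^0$ belongs to one initial region. This membership changes only when regions are merged.

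The *scale* $R_Q$ of a region $Q$ is the least $R\ge0$ such that
$$w(\{i:d_i>R,\text{ and }i\text{ or }o(i)\text{ belongs to }Q\})<1/4.$$
An agent $i$ is an *intruder* of $Q$ if its origin belongs to another region and
$$d(i,Q)\le\Lambda\min\{d_i,R_Q\}.$$
Repeat the following operations while possible.

- **Merge.** If $d(Q,Q')\le2\Lambda\min\{R_Q,R_{Q'}\}$, replace the two regions by their union.
- **Grow.** If no merge is possible and some region has intruders of weight at least $1/4$, replace it by its closed $t$-neighborhood. Increase $t$ from zero until a merge becomes possible.

A growing region keeps its intruders. Every growth step ends in a merge, so the process terminates. The final regions are disjoint.

**Lemma C.1.** *The final regions satisfy $\sum_Q(\operatorname{diam}Q+R_Q)=O(\Phi)$.*

*Proof.* Let $\omega(R)=w(\{i:d_i>R\})$, whose integral is $\Phi$. Among regions with disjoint memberships, each agent counts toward at most two scales. At most $8\omega(R)$ of these regions can therefore have scale greater than $R$. Integrating gives $\sum_QR_Q\le8\Phi$.

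Apply the same count to the minimal regions of scale greater than $R$ in the merge forest. It shows that at most $8\omega(R)$ merges join two regions whose scales both exceed $R$. The sum of $\min\{R_Q,R_{Q'}\}$ over all merges is thus at most $8\Phi$. Merges increase the total diameter by at most $16\Lambda\Phi$.

Next, we bound the time during which a fixed agent $i$ is an intruder of the growing region $Q$. While $i$ belongs to $Q$, the distance from $o(i)$ to the region of $i$ decreases at unit rate. This distance starts at most $d_i$ and never increases, so this case takes time at most $d_i$.

While $i$ does not belong to $Q$, the distance $s=d(i,Q)\le\Lambda d_i$ decreases at unit rate. No value of $s$ occurs in the interior of two such growth steps. Suppose it occurred first for $Q$ and later for $Q'$. At the later time, the region $Q''$ descended from $Q$ has $d(i,Q'')<s$, so $Q''\ne Q'$. Both regions have scale at least $s/\Lambda$, and their distance is less than $2s$. They could have been merged, a contradiction.

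Thus $i$ is an intruder of the growing region for time at most $(\Lambda+1)d_i$. The intruders always have weight at least $1/4$, so the total growth time is at most $4(\Lambda+1)\Phi$. Diameters grow at rate at most two, and their initial sum is at most $4\Phi$. □

### C.2 Repairing each region

Process the final regions in nondecreasing order of scale. For region $Q$, form a local population from

- the agents whose origins lie in $Q$;
- the intruders of $Q$;
- a phantom of weight $w_i$ at $o(i)$, for each $i$ with $o(i)\in Q$ and $d_i>R_Q$.

The intruders and the agents that received phantoms form the extra portion $\xi$, of weight less than $1/2$. The local candidates are all of $M$ except the centers currently selected for other regions.

Apply Theorem 3.2 with radius $R_Q$, and replace $X^0\cap Q$ by the resulting set $Y_Q$. If $X^0\cap Q$ is empty, take $Y_Q=\varnothing$, which is proportional for the local population. The sets $Y_Q$ are disjoint, and their union is a selection $X$. Let $\sigma:X^0\to X$ combine the local bijections.

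If $L=\operatorname{diam}Q$, a grid gives $\kappa(s)\le\min\{k,(1+\sqrt D\,L/s)^D\}$. Splitting the integral at $s=Lk^{-1/D}$ yields
$$\int_0^{R_Q}\kappa(s)\,ds=O_D\big(Lk^{1-1/D}+R_Q\big).$$
The local plan costs sum to at most $\Phi$. Hence (2.1), (3.1), and Lemma C.1 give $T_1(X)=O_D(k^{1-1/D})\,\Phi$.

### C.3 The combined selection is proportional

Fix $c\notin X$, an agent–candidate distance $r$, and a group $S\subseteq B(c,r)$. Call $Q$ *relevant* if $d(c,Q)\le3r/2$ and $r<212R_Q$. Two relevant regions would be at distance at most $3r<636\min\{R_Q,R_{Q'}\}$ and could be merged. So at most one region is relevant.

Call $i\in S$ *settled* if $d_i\le r/2$ and the region $Q'$ of its origin is not relevant. This origin is within distance $3r/2$ of $c$, so $r\ge212R_{Q'}$. Therefore
$$d(i,\sigma(o(i)))\le r/2+106R_{Q'}\le r.$$
If the settled agents have weight $a$, they have at least $\lceil a\rceil$ distinct origins. Thus $S$ reaches at least $\lceil a\rceil$ centers selected for regions that are not relevant.

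Suppose no region is relevant. Then $B(c,r)$ is not dense: otherwise it would meet a chosen dense ball whose region has scale greater than $r/2$, and that region would be relevant. Hence $a>w(S)-1$, and $S$ reaches enough centers.

Now suppose $Q$ is relevant. An unsettled agent of $S$ either has its origin in $Q$, or has $d_i>r/2$ and
$$d(i,Q)\le5r/2\le\min\{5d_i,530R_Q\}.$$
In both cases it belongs to the local population of $Q$.

The candidate $c$ was also available in this local instance. It was not selected for an earlier region, because $c\notin X$. If it were an original center of a later region, that region would contain $c$ and have scale at least $R_Q$, making it relevant too.

The unsettled agents therefore reach at least $\lfloor w(S)-a\rfloor$ centers of $Y_Q$. In total, $S$ reaches at least $\lceil a\rceil+\lfloor w(S)-a\rfloor\ge\lfloor w(S)\rfloor$ centers. □

## D THE EUCLIDEAN LOWER BOUND

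### D.1 The construction

Let $b=D-1\ge1$, and let $L\ge4$ be even. Put $\varepsilon=2/L^b$ and $k=(L/2+1)L^b$. There are *columns* $u\in\{1,\dots,L\}^b$ and *layers* $t=0,\dots,L/2$. Let $j(t)$ cycle through the directions $1,\dots,b$. Define offsets in $\mathbb R^b$ by $s_0=0$ and $s_{t+1}=s_t-2e_{j(t)}$, where $e_j$ is a standard basis vector.

Place a heavy agent $h(u,t)$ of weight $1-\varepsilon$ at $(4u+s_t,2t)$. For $t<L/2$, a *row* of layer $t$ consists of heavy agents $h_1,\dots,h_L$ whose columns differ only in coordinate $j(t)$, listed in increasing order. Add light agents of weight $\varepsilon$ so that
$$v_1,h_1,v_2,h_2,\dots,v_L,h_L,v_{L+1}$$
lie on a line with spacing 2. Join consecutive agents by *row edges*. For $a\le L$, the agent $v_a$ lies at distance 2 directly below the next heavy agent in the column of $h_a$. Join these two by a *vertical edge*.

Place a candidate $x_h$ at each heavy agent $h$. For each edge $e$, place a candidate $c_e$ on its perpendicular bisector, within distance $1/10$ of the midpoint. Let $r_e\in[1,1.01]$ be its distance from the two endpoints. Choose these radii so that

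- they strictly decrease along each row, from $v_1$ to $v_{L+1}$;
- the vertical edges between layers $t$ and $t+1$ have smaller radii than all row edges of layer $t$, and larger radii than all row edges of layer $t+1$.

Finally, place an agent of weight one and a candidate $z$ at $(0,\dots,0,-10)$.

There are $L^b(L+1)/2$ light agents, so the total weight is $k-(L+2)+(L+1)+1=k$. All weights are multiples of $\varepsilon$.

Selecting all $x_h$ costs $O_D(L)$. Indeed, the light agents on vertical edges have total weight $L$ and travel distance 2 to complete the heavy agents above them. The remaining light agents and the agent at $z$ have total weight 2. They travel distance $O_D(L)$ to complete layer 0.

### D.2 Displacement spreads through the layers

Let $X$ satisfy mPJR. Then $z\in X$. The endpoints of each edge $e$ have weight one and a common candidate at radius $r_e$. Some center must *serve* $e$ by lying within distance $r_e$ of an endpoint.

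All agents occupy distinct points of $(2\mathbb Z)^D$. Hence $e$ is served only by the candidate at its heavy endpoint, or by a candidate $c_{e'}$ such that $e'$ shares an endpoint with $e$ and $r_{e'}\le r_e$.

Let $y(u,t)$ count the selected candidates at $h(u,t)$ and on its row edges. For $t\ge1$, let $K_t$ be the set of columns $u$ for which the candidate on the vertical edge below $h(u,t)$ is selected. Put $K_0=\{u:y(u,0)=0\}$. A vertical edge has the smallest radius at its light endpoint, so
$$y(u,t)+\mathbf 1[u\in K_t]\ge1\qquad\text{for all }u,t. \tag{D.1}$$
Let $E_t\ge0$ be the sum of the slacks in (D.1) over layer $t$. Counting the centers other than $z$ gives $k-1=k+\sum_tE_t-|K_0|$. Thus
$$\Psi_t=|K_t|-\sum_{t'\ge t}E_{t'}$$
satisfies $\Psi_0=1$ and $\Psi_t\le|K_t|$. Its increments are
$$\Psi_{t+1}-\Psi_t=\sum_u\big(y(u,t)+\mathbf 1[u\in K_{t+1}]-1\big). \tag{D.2}$$
We bound this sum in two ways.

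First, a row edge $v_ah_a$, with $h_a=h(u,t)$, can be served only by a center counted in $y(u,t)$ or by the vertical candidate above $v_a$. Every summand in (D.2) is therefore nonnegative. By (D.1), it is positive when $u\in K_{t+1}\setminus K_t$. Hence
$$\Psi_{t+1}-\Psi_t\ge|K_{t+1}\setminus K_t|. \tag{D.3}$$

Second, a row has $2L$ edges, and only the centers counted in its summands can serve them. Each serves one edge of the row or two consecutive ones. If there are exactly $L$ such centers, they must serve precisely the pairs $\{v_ah_a,h_av_{a+1}\}$. No vertical candidate serves such a pair. So every row containing a column of $K_{t+1}$ contributes at least one to (D.2). Writing $\operatorname{pr}_j$ for the projection that deletes coordinate $j$, we obtain
$$\Psi_{t+1}-\Psi_t\ge|\operatorname{pr}_{j(t)}K_{t+1}|. \tag{D.4}$$

Fix $t\ge b$, and let $\Delta=\Psi_t-\Psi_{t-b}$. Every direction $j$ is used in one of the preceding $b$ steps. Applying (D.4) at that step and (D.3) at the later ones gives $|\operatorname{pr}_jK_t|\le\Delta$.

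The inequality of Loomis & Whitney (1949) states that $|K|^{b-1}\le\prod_j|\operatorname{pr}_jK|$ for every finite nonempty $K\subseteq\mathbb Z^b$. Since $|K_t|\ge\Psi_t\ge1$, it gives $\Delta\ge\Psi_t^{1-1/b}$. By concavity,
$$\Psi_t^{1/b}-\Psi_{t-b}^{1/b}\ge\frac{\Delta}{b\,\Psi_t^{1-1/b}}\ge\frac1b.$$
It follows that $|K_t|\ge(\lfloor t/b\rfloor/b)^b$. Summing over the layers, $X$ contains $\Omega_D(L^D)$ vertical candidates.

Each of them is at distance at least one from every agent, so $T_1(X)=\Omega_D(L^D)$. The ratio to the unconstrained optimum is $\Omega_D(L^{D-1})=\Omega_D(k^{1-1/D})$.

For other large $k$, use the largest admissible $L$ and add distant agents of weight one, each at its own candidate. These candidates are forced and can be served at zero cost, so the argument is unchanged. For bounded $k$, the price is at least one. Since mPJR+ implies mPJR, this bound and Appendix C complete the proof of Theorem 4.1. □
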